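# Synthetic Units without Uniform Convergence: A Midpoint Proof of Optimal Prediction Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Responses simulated by a language model can make a randomized trial more precise. Shankar and Fiterau justify this by deriving the Gaussian limit of a family of prediction powered estimators and identifying the member with the least covariance. We give a short, self-contained proof of their result. Complete proofs of such limit theorems usually approximate the objective uniformly by a quadratic, through empirical process theory or the convexity lemma. We remove that step. A midpoint inequality shows that a misplaced minimizer spoils the approximation on a set of definite volume, and Fubini's theorem shows that this volume tends to zero. The proof needs no preliminary consistency argument, covers nonsmooth losses, and shows that the estimator exists with probability tending to one.

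## 1 Introduction

An A/B test needs many users to detect a small effect, while simulated responses from a large language model (LLM) are cheap. The simulated responses may be biased, so they cannot simply be pooled with real ones. Prediction powered inference (PPI) instead uses them to build a mean zero correction to the empirical loss [Angelopoulos et al., 2023a].

Shankar and Fiterau [2024] build this correction from an arbitrary function $h$. Their main result has two parts. The estimator is asymptotically normal with an explicit covariance $\Sigma_h$ (their Proposition 1), and a rescaled conditional mean of the loss gradient minimizes $\Sigma_h$ in the Loewner order (their Proposition 2).

The second part is a brief projection argument. The work lies in the first. It is easy to expand the objective at a fixed point, but the estimator is a point chosen by the data. The usual remedy is to make the expansion uniform.

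**Contribution.** We show that it suffices for the expansion to hold outside a set of small *volume*, which follows from the pointwise expansion by integration. The new ingredient is Lemma 1 and its use in (6). Together they replace the uniform convergence theorem on which the shortest general proof known to us depends (Section 5). The pointwise expansion and the projection argument are standard, and we prove both in full. We use only the law of large numbers, the central limit theorem, Slutsky's lemma and basic integration theory.

## 2 Preliminaries

### 2.1 Notation

A unit has covariates $X$, which include its treatment assignment, an outcome $Y$ and a synthetic outcome $\hat Y$. Put $W=(X,\hat Y)$. This may take values in any measurable space, so $\hat Y$ may be text.

We observe $n$ i.i.d. copies of $(W,Y)$ and, independently, $N$ i.i.d. copies of $W$. Averages over the two samples are written $P_n$ and $\tilde P_N$. Limits are taken as $n\to\infty$ with $n/N\to r\in[0,\infty)$. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\operatorname{vol}$ for Lebesgue measure.

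**General Estimation.** Let $\Theta\subseteq\mathbb R^d$ be convex. The target $\theta^*$ is an interior point of $\Theta$ that minimizes $L(\theta)=\mathbb E[l_\theta(X,Y)]$. Derivatives are with respect to $\theta$, and are evaluated at $\theta^*$ when no subscript is shown.

### 2.2 Prediction Powered Inference

Given a function $h_\theta(W)$, the combined objective is

$$M_n(\theta)=P_n l_\theta-P_n h_\theta+\tilde P_N h_\theta .\tag{1}$$

The estimator $\hat\theta_h$ is any random vector that minimizes $M_n$ over $\Theta$ whenever a minimizer exists. The choice $h=0$ ignores the synthetic data, and $h_\theta(W)=l_\theta(X,\hat Y)$ gives ordinary PPI.

### 2.3 Regularity Conditions

Shankar and Fiterau assume regularity of $l$ and $h$ without specifying it. Some such assumption is necessary (Section 4), and we allow both customary forms. Call $f_\theta$ *regular* if it is measurable in the data, is continuous in $\theta$ on a fixed neighbourhood of $\theta^*$, and satisfies **either** of the following.

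* **(A)** There is a square integrable $\nabla f$ with $\mathbb E[(f_{\theta^*+t}-f_{\theta^*}-t^\top\nabla f)^2]=o(|t|^2)$ as $t\to0$.
* **(B)** On that neighbourhood $f_\theta$ is twice continuously differentiable, with Hessian bounded by an integrable random variable, and $\nabla f$ is square integrable.

By dominated convergence, (A) holds if $f$ is almost surely differentiable at $\theta^*$ and locally Lipschitz with a square integrable constant. These are the conditions used by Angelopoulos et al. [2023b, Definition A.1].

**Assumption 1.** *The functions $l$ and $h$ are regular, and for a positive definite matrix $H$,*

$$L(\theta^*+t)=L(\theta^*)+\tfrac12t^\top Ht+o(|t|^2).\tag{2}$$

Either form of regularity gives $L(\theta^*+t)-L(\theta^*)=t^\top\mathbb E[\nabla l]+o(|t|)$, so $\mathbb E[\nabla l]=0$. If $l$ satisfies (B), Taylor's theorem and dominated convergence give (2) with $H=\mathbb E[\nabla^2l]$, the matrix used by Shankar and Fiterau. In that case we ask only that $H$ be invertible, as their formula already does.

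## 3 Our Method

We first locate the minimizer of a convex function that is close to a quadratic at most points. We then apply this to (1), and finally optimize over $h$.

### 3.1 A Midpoint Argument

Use the norm $\|s\|=(\tfrac12s^\top Hs)^{1/2}$. Let $B(b,\delta)$ be the closed ball with centre $b$ and radius $\delta>0$, and let $v_\delta$ be its volume.

**Lemma 1.** *Let $F$ be convex on a convex set containing $B=B(b,5\delta)$, and continuous on $B$. Suppose that for some constant $c$ the set*

$$D=\bigl\{s\in B:\ \bigl|F(s)-\|s-b\|^2-c\bigr|>\delta^2\bigr\}$$

*has volume less than $v_\delta/(1+2^d)$. Then $F$ has a minimizer, and all its minimizers lie in $B$.*

*Proof.* Let $a$ be any minimizer of $F$ over the compact set $B$, and suppose that $\|a-b\|=5\delta$. For each $x\in B(b,\delta)$, the midpoint $y=(x+a)/2\in B$ satisfies

$$F(y)\le F(x)\qquad\text{and}\qquad\|y-b\|\ge2\delta .$$

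From $x$ to $y$ the quadratic rises by at least $3\delta^2$ and $F$ does not rise, so $x\in D$ or $y\in D$. Hence

$$B(b,\delta)\subseteq D\cup(2D-a),$$

which gives $v_\delta\le(1+2^d)\operatorname{vol}D$, a contradiction.

Thus no minimizer over $B$ lies on the boundary of $B$. If some $z\notin B$ had $F(z)\le F(a)$, the segment from $a$ to $z$ would cross the boundary at such a minimizer. So $F>F(a)$ outside $B$. □

### 3.2 Asymptotic Normality

**Proposition 1.** *Let Assumption 1 hold and let the objective (1) be convex. Then (1) has a minimizer with probability tending to one, and $\sqrt n(\hat\theta_h-\theta^*)\xrightarrow{d}\mathcal N(0,\Sigma_h)$, where*

$$\Sigma_h=H^{-1}\bigl(r\operatorname{Var}(\nabla h)+\operatorname{Var}(\nabla l-\nabla h)\bigr)H^{-1}.$$

*Proof.* Define

$$F_n(s)=n\bigl(M_n(\theta^*+s/\sqrt n)-M_n(\theta^*)\bigr),\qquad U_n=\sqrt n\bigl(P_n(\nabla l-\nabla h)+\tilde P_N\nabla h\bigr).$$

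The samples are independent and $\mathbb E[U_n]=0$, so the central limit theorem gives

$$b_n:=-H^{-1}U_n\xrightarrow{d}\mathcal N(0,\Sigma_h).\tag{3}$$

*Step 1: expand at a fixed point.* Fix $s$. For $f\in\{l,h\}$ put $\rho_n^f=n(f_{\theta^*+s/\sqrt n}-f_{\theta^*})-\sqrt n\,s^\top\nabla f$. Then

$$F_n(s)-s^\top U_n=P_n\rho_n^l-P_n\rho_n^h+\tilde P_N\rho_n^h .\tag{4}$$

Each average on the right differs from its mean by $o_p(1)$:

* Under (A), $\mathbb E[(\rho_n^f)^2]=o(n)$, so an average of $n$ or $N$ copies has variance $o(1)$.
* Under (B), Taylor's theorem and dominated convergence give $\rho_n^f\to\frac12s^\top\nabla^2f\,s$ in $L^1$. Replacing $\rho_n^f$ by this limit changes the centred average by $o(1)$ in $L^1$, and the law of large numbers then applies.

The means of the two $h$ terms cancel, and $\mathbb E[\rho_n^l]\to\frac12s^\top Hs$ by (2). Completing the square,

$$F_n(s)=\|s-b_n\|^2-\|b_n\|^2+R_n(s),\qquad R_n(s)\xrightarrow{p}0\ \text{ for each fixed }s.\tag{5}$$

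*Step 2: integrate.* Fix $K,\delta>0$ and let $D_n=\{s\in B(0,K+5\delta):|R_n(s)|>\delta^2\}$. For large $n$, the function $R_n$ is defined and continuous on this ball. It is measurable in the data, hence jointly measurable. Fubini's theorem and bounded convergence give

$$\mathbb E[\operatorname{vol}D_n]=\int_{B(0,K+5\delta)}\mathbb P\bigl(|R_n(s)|>\delta^2\bigr)\,ds\longrightarrow0 .\tag{6}$$

If $\|b_n\|\le K$ and $\operatorname{vol}D_n<v_\delta/(1+2^d)$, then Lemma 1 applies to $F_n$ with $b=b_n$ and $c=-\|b_n\|^2$. In that case a minimizer exists and $\|\sqrt n(\hat\theta_h-\theta^*)-b_n\|\le5\delta$. By Markov's inequality, the remaining event has probability at most

$$\mathbb P(\|b_n\|>K)+(1+2^d)\,v_\delta^{-1}\,\mathbb E[\operatorname{vol}D_n].$$

By (6) and (3), this bound vanishes as $n\to\infty$ and then $K\to\infty$. Since $\delta$ was arbitrary, $\sqrt n(\hat\theta_h-\theta^*)=b_n+o_p(1)$. Now (3) and Slutsky's lemma finish the proof. □

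### 3.3 Optimal Estimation

The covariance depends on $h$ only through $\nabla h$. Every square integrable function of $W$ is the gradient of an $h$ that is linear in $\theta$, and such an $h$ preserves convexity. The best choice is the following.

**Proposition 2.** *Let $l$ be convex and satisfy Assumption 1. Put*

$$m=\mathbb E[\nabla l\mid X,\hat Y],\qquad h^*_\theta=\frac{\theta^\top m}{1+r}.$$

*Then Proposition 1 applies to $h^*$, and*

$$\Sigma_{h^*}=H^{-1}\Bigl(\operatorname{Var}(\nabla l)-\frac1{1+r}\operatorname{Var}(m)\Bigr)H^{-1}.\tag{7}$$

*For every $h$ with square integrable gradient,*

$$\Sigma_h-\Sigma_{h^*}=(1+r)\,H^{-1}\operatorname{Var}(\nabla h-\nabla h^*)\,H^{-1}.\tag{8}$$

*In particular $\Sigma_{h^*}\preceq\Sigma_h$, with equality exactly when $\nabla h-\nabla h^*$ is almost surely constant.*

The proof is one expansion of a covariance and appears after the references. Propositions 1 and 2 contain the corresponding statements of Shankar and Fiterau, who take $n/N=r$ and assume strict convexity.

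**Remark 1.** *Lemma 1 uses convexity only to bound $F$ on a segment by the larger of its endpoint values. Proposition 1 therefore holds, with the same proof, whenever (1) is quasiconvex, meaning that its sublevel sets are convex.*

## 4 Examples

**Estimating Treatment Effect.** Let $X$ contain an intercept and the treatment indicator, and take the ANCOVA loss $l_\theta=\frac12(Y-\theta^\top X)^2$. Write $\varepsilon=Y-\theta^{*\top}X$. If $X$, $Y$ and $\varepsilon X$ are square integrable and $H=\mathbb E[XX^\top]$ is invertible, then $l$ satisfies Assumption 1 through (B). The optimal correction is $h^*_\theta=-\theta^\top X\,\mathbb E[\varepsilon\mid W]/(1+r)$.

**Why Regularity Is Needed.** Let $Y$ be uniform on $[-1,1]$, and take $h=0$ and $l_\theta=\theta^2+|Y-\theta|$. This loss is strictly convex, with $\theta^*=0$, $\operatorname{Var}(\nabla l)=1$ and $\mathbb E[\nabla^2l]=2$. However, $L(\theta)=\frac12+\frac32\theta^2$ near zero, so $H=3$. Condition (A) holds, and the limiting variance is $1/9$ rather than $1/4$. Strict convexity alone therefore does not justify the formula with $H=\mathbb E[\nabla^2l]$.

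**Uniform Convergence Can Fail.** Take $d=1$, $H=2$ and $b_n=1/n$. Define $F_n$ by (5) with

$$R_n(s)=-\max(0,\,1-n|s-b_n|).$$

Then $F_n$ is continuous and increases with $|s-b_n|$, so it is quasiconvex. The remainder vanishes outside $(0,2/n)$ and so tends to zero at every fixed $s$. By Remark 1, Step 2 applies. Yet $R_n(b_n)=-1$ for all $n$. The properties used in Step 2 thus do not even imply locally uniform convergence.

## 5 Related Work

**PPI Variants.** Shankar and Fiterau [2024] argue by a Taylor expansion of the first order condition, leaving consistency and control of the remainder to their regularity conditions. Ji et al. [2025, Theorem 1] prove the same two conclusions and trace the optimal correction to Robins et al. [1994]. Our proof of Proposition 2 is the classical projection argument from that literature, and we claim no novelty for it.

For $h$ proportional to the loss, Angelopoulos et al. [2023b] prove consistency separately and then adapt the empirical process proof of van der Vaart [1998, Theorem 5.23]. Lee and Kim [2026] treat a related estimating equation model, obtaining consistency from uniform convergence.

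**Convex M-estimation.** Haberman [1989], Pollard [1991], Niemiro [1992] and Hjort and Pollard [1993] use convexity to avoid empirical processes. The shortest earlier route we know to Proposition 1 is Step 1 followed by the Basic Corollary of Hjort and Pollard. We take from their approach the rescaling, the pointwise expansion and the segment argument that ends Lemma 1.

Their corollary rests on two lemmas. The first is the convexity lemma, which upgrades pointwise convergence in probability to locally uniform convergence. It is proved either by a diagonal subsequence argument together with Rockafellar [1970, Theorem 10.8], as in Andersen and Gill [1982] and more recently Brunel [2025], or by bounding the function above and below from its values on a fine grid [Pollard, 1991]. Taylor's theorem can substitute for it when both $l$ and $h$ satisfy (B), but not under (A). The second lemma turns a uniform error bound into a bound on the minimizer.

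Our Lemma 1 is about as long as their second lemma. Their first is no longer needed, and the single line (6) takes its place.

**Volume Arguments.** Combining midpoints with a comparison of measures is an old device, familiar from the theorem that measurable midpoint convex functions are continuous [Sierpiński, 1920]. Shrinking a set towards a minimizer and comparing volumes also appears in the analysis of the centre of gravity method [Bubeck, 2015, Section 2.1]. Lemma 1 is in the spirit of both. We know of no earlier use of this device to obtain the limit law of an estimator.

## 6 Conclusion

The limit law of the prediction powered estimator follows from an expansion at a fixed point, a midpoint inequality and Fubini's theorem. One covariance identity then gives the optimal correction. Like the original propositions, ours concern a fixed $h$ rather than one learned from the data. Step 2 makes no use of the sampling scheme, so it applies to any convex objective with an expansion (5) in which $b_n$ is bounded in probability.

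## Proof

*Proof of Proposition 2.* By Jensen's inequality $m$ is square integrable. Since $h^*$ is linear in $\theta$, it satisfies (A) with zero remainder, and its objective (1) is convex. So Proposition 1 applies.

For a square integrable $g=g(W)$, put $V(g)=\operatorname{Var}(\nabla l-g)+r\operatorname{Var}(g)$, so that $\Sigma_h=H^{-1}V(\nabla h)H^{-1}$. Let $g^*=\nabla h^*=m/(1+r)$. For every square integrable $u=u(W)$,

$$\operatorname{Cov}(\nabla l-g^*,u)-r\operatorname{Cov}(g^*,u)=\operatorname{Cov}(\nabla l-m,u)=0,$$

because $\mathbb E[\nabla l-m\mid W]=0$. Up to sign, this matrix and its transpose are the cross terms in $V(g^*+u)$. Hence

$$V(g^*+u)=V(g^*)+(1+r)\operatorname{Var}(u).$$

Taking $u=\nabla h-g^*$ gives (8). Taking $u=-g^*$ gives $\operatorname{Var}(\nabla l)=V(g^*)+\operatorname{Var}(m)/(1+r)$, which yields (7). □
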